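# Hyper Temporal Networks with Uncertainty

Claude

*Autonomous unpublished manuscript*

## Multi-Head versus Multi-Tail Hyperarcs and the Number of Contingent Links

**Abstract.** Hyper Temporal Networks (HyTNs) extend Simple Temporal Networks with two kinds of disjunctive constraint, multi-head and multi-tail hyperarcs. For consistency the two kinds are interchangeable, since one can reverse time. We ask whether they remain so when $k$ durations are chosen by the environment and observed during execution. We study dynamic controllability in dense time with instantaneous reaction, parameterized by $k$.

For multi-head networks only the extreme durations matter. The problem reduces to the consistency of one HyTN with $2^k$ copies of each timepoint, and is fixed-parameter tractable. For multi-tail networks with unary weights, it is complete for the problems solvable simultaneously in XP time and FPT space, and is therefore AW[P]-hard. For inputs of length $L$ with unary weights, our running times are $2^{O(k)}L^{O(1)}$ and $L^{O(k)}$. Under the Exponential Time Hypothesis, neither $O(k)$ can be replaced by $o(k)$. Finally, for unary rational weights, we classify every extension by finitely many relations defined by non-strict disjunctive difference constraints.

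## 1 Introduction

Temporal plans and workflows often contain synchronization events, which fire when the last, or the first, of several activities ends. A Simple Temporal Network (STN) [11] cannot express them. Comin, Posenato and Rizzi [9] introduced Hyper Temporal Networks for this purpose. Waiting for the last activity (an AND join) requires a *multi-tail* hyperarc. Waiting for the first (a discriminator) requires a *multi-head* hyperarc.

They proved that consistency is NP-complete when both kinds occur, and equivalent to Mean Payoff Games when only one does. Which kind occurs is immaterial, because negating all times exchanges them. Accordingly, [9] takes multi-head networks as its reference model, and solves its own AND-join example by reversing time.

However, task durations are usually not under the planner's control. They are modeled by contingent links, and consistency gives way to *dynamic controllability* [16, 18]. This extension of HyTNs is left for future work in [9]. A planner observes the past and not the future, so time can no longer be reversed. This raises the question studied here: *once some durations are uncertain, is waiting for the last of several events still as easy as waiting for the first?*

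### 1.1 Contribution

We show that it is not, unless FPT = AW[P], when the parameter is the number $k$ of contingent links. Let $L$ be the input length, and let XPS be the class of problems solvable simultaneously in XP time and FPT space. With instantaneous reaction and unary weights, the results are as follows.

| | Multi-head | Multi-tail |
|---|---|---|
| Extreme durations suffice | yes | no, even for $k=1$ |
| Running time | $2^{O(k)}L^{O(1)}$ | $L^{O(k)}$, in polynomial space |
| Impossible under ETH | $2^{o(k)}L^{O(1)}$ | $f(k)L^{o(k)}$ |
| Parameterized complexity | FPT | XPS-complete |

The multi-head result rests on an interpolation formula that turns $2^k$ schedules into a strategy for a continuum of situations. Combined with the recent polynomial algorithms for Mean Payoff Games [8], it also covers binary weights. The multi-tail result shows that $2r$ contingent links can verify $N^r$ steps of a space-bounded computation.

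These two cases extend to a trichotomy for all finite languages of non-strict disjunctive difference constraints, with unary rational weights. Min-closed languages are in FPT. Max-closed languages that are not min-closed are XPS-complete. All others are NP-hard already for $k=0$.

**Organization.** Section 2 shows the asymmetry on a small workflow. Section 3 collects known results, and Section 4 defines the model. Sections 5 and 6 treat multi-head and multi-tail networks. Section 7 proves the trichotomy. Section 8 discusses related work, and Section 9 concludes.

## 2 Motivating Examples

A task starts at time $A=0$ and ends at a time $C\in[1,5]$ chosen by the environment. A three-minute timer runs in parallel. The two flows meet in a connector $M$, and a notification $X$ must be sent exactly one minute before $M$ fires.

Suppose that $M$ is an AND join, so that $M=\max\{C,A+3\}$. If $C=1$ we need $X=2$, and if $C=5$ we need $X=4$. At time 2 the planner can tell these cases apart, so it can cope with both extreme durations. But $C=3$ requires $X=2$, and at time 2 this case looks exactly like $C=5$. The network is not controllable, and only an intermediate duration reveals it.

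Suppose instead that $M$ is a discriminator, so that $M=\min\{C,A+3\}$. Then $C=1$ requires $X=0$, while $C=5$ requires $X=2$. This network is not controllable either, but the extreme durations already show it.

We will see that the second behavior is the rule for multi-head networks. In a multi-tail network, by contrast, the environment can gain by keeping a task running, watching the planner, and ending the task at a well-chosen moment.

## 3 Background and Notation

A *schedule* on a set $V$ of timepoints is a map $s:V\to\mathbb R$. A HyTN is a finite set of *hyperarcs* with integer weights. These are constraints of the forms

$$s(X)\ge\min_{Y\in U}\{s(Y)-w_Y\}\quad\text{(multi-head)},\qquad s(X)\le\max_{Y\in U}\{s(Y)+w_Y\}\quad\text{(multi-tail)},$$

where $\emptyset\ne U\subseteq V\setminus\{X\}$. When $|U|=1$ the constraint is a standard arc, which belongs to both kinds. A schedule satisfying all hyperarcs is *feasible*, and a HyTN that has one is *consistent*. We write $n=|V|$ and $m=n+\sum(|U|+1)$, summing over all hyperarcs. The number $W\ge1$ bounds the absolute value of every constant in the instance.

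For $t\in\mathbb R$, let $s\wedge t$ be the map $X\mapsto\min\{s(X),t\}$. Two schedules *agree before* $t$ if $s\wedge t=s'\wedge t$. Equivalently, every timepoint that is earlier than $t$ in one of them has the same time in both.

**Theorem 1 ([8, 9]).**

1. Consistency of a multi-head HyTN can be decided, and a feasible schedule found, in time $O(m^2W)$.
2. The same can be done in polynomial time when the weights are binary.
3. With both kinds of hyperarc, consistency is NP-complete even for weights in $\{-1,0,1\}$. A consistent instance has a feasible schedule with values in $[-mW,mW]$.

Items 1 and 3 are from [9]. Item 2 combines the reduction of [9] with [8, Theorem 1], which computes the values and optimal positional strategies of a Mean Payoff Game in strongly polynomial time, refining an algorithm of OpenAI. We need item 2 only for binary weights.

We follow [12] for parameterized complexity. A problem with parameter $\kappa$ is in XPS if one deterministic algorithm decides it in time $L^{f(\kappa)}$ and space $f(\kappa)L^{O(1)}$, for some computable $f$. This class is closed under fpt-reductions. It contains W[1] ⊆ W[P] ⊆ AW[P], since exhaustive search solves their complete problems within these bounds.

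The Exponential Time Hypothesis (ETH) excludes algorithms for 3-SAT with $t$ variables running in time $2^{o(t)}L^{O(1)}$. It also excludes algorithms for $\kappa$-Clique running in time $f(\kappa)L^{o(\kappa)}$ [6].

## 4 HyTNs with Uncertainty and the Controllability Property

**Definition 1.** A *HyTN with Uncertainty* (HyTNU) is a HyTN together with $k$ *contingent links* $(A_i,l_i,u_i,C_i)$, where $0<l_i<u_i$ are integers. The timepoints $C_i$ are distinct and are called *contingent*. All other timepoints, including every $A_i$, are *executable*. If all hyperarcs are standard arcs, the network is an STNU.

A *situation* is a vector $\omega\in\prod_i[l_i,u_i]$ of real durations. A *strategy* $\sigma$ assigns to each situation a schedule $\sigma_\omega$ with $\sigma_\omega(C_i)=\sigma_\omega(A_i)+\omega_i$ for all $i$. The *history* of $\omega$ at time $t$ is $\{(i,\omega_i):\sigma_\omega(C_i)\le t\}$.

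**Definition 2.** A strategy is *viable* if all its schedules are feasible. It is *dynamic* if, for every executable $X$ and all $\omega,\omega'$ whose histories at time $\sigma_\omega(X)$ coincide, $\sigma_{\omega'}(X)=\sigma_\omega(X)$. A HyTNU is *dynamically controllable* (DC) if it has a viable dynamic strategy.

This is the usual definition [13, 16], in the version that permits instantaneous reaction [15]. We use it through the following characterization.

**Lemma 1.** *A strategy $\sigma$ is dynamic if and only if, whenever $\omega$ is obtained from $\omega'$ by shortening a single link $i$, the schedules $\sigma_\omega$ and $\sigma_{\omega'}$ agree before $\sigma_\omega(C_i)$. In that case $A_i$ has the same time in both.*

*Proof.* Let $\sigma$ be dynamic, and put $s=\sigma_\omega$ and $s'=\sigma_{\omega'}$. Let $t$ be the least value of $\min\{s(X),s'(X)\}$ over all $X$ with $s(X)\ne s'(X)$, and suppose $t<s(C_i)$.

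A link that ends by time $t$ in one schedule starts before $t$, hence at the same time in both. It is not link $i$, which would then end no earlier than $s(C_i)$ in both. So it has the same duration and the same end in both schedules. Thus the histories at $t$ coincide, and a timepoint attaining $t$ is executable. This contradicts Definition 2.

Conversely, assume the condition, and let $\omega\ne\omega'$ have the same history at time $t$. Put

$$\Delta=\{i:\omega_i\ne\omega'_i\},\qquad t'=\min_{i\in\Delta}\big(\sigma_\omega(A_i)+\min\{\omega_i,\omega'_i\}\big).$$

Pass from $\omega$ to $\omega'$ one coordinate at a time. If the current schedule $s$ agrees with $\sigma_\omega$ before $t'$, then $s(A_i)+\min\{\omega_i,\omega_i'\}\ge t'$ for all $i\in\Delta$. Hence the next schedule also agrees with $\sigma_\omega$ before $t'$, and finally so does $\sigma_{\omega'}$.

A link attaining $t'$ therefore starts at the same time in $\sigma_\omega$ and $\sigma_{\omega'}$, and ends at $t'$ in one of them. Since the histories at $t$ coincide, $t'>t$. So every timepoint scheduled at $t$ by $\sigma_\omega$ is scheduled at $t$ by $\sigma_{\omega'}$. ∎

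**Lemma 2.** *A DC network has a viable dynamic strategy with all times in $[0,H]$, where $H=n(W+1)$.*

*Proof.* In each schedule, move the first event to 0, and shrink to $W+1$ every longer gap between consecutive event times. A difference that changes keeps its sign, and its absolute value exceeds $W$ both before and after. So all constraints and durations are preserved.

Take two schedules as in Lemma 1, agreeing before $\tau=\sigma_\omega(C_i)$. Their last event time $t$ before $\tau$ is common, and $\tau-t\le u_i\le W$. Events before $\tau$ are moved identically in both. All other events stay at least $\tau-t$ after the image of $t$, with equality for $C_i$ in situation $\omega$. So the condition of Lemma 1 is preserved. ∎

In our constructions time is measured from a reference timepoint $Z$. A timepoint $X$ may be given a *nominal time*. Its *offset* $x$ is then its actual time minus its nominal time. An inequality such as $x\le\max\{0,y+2\}$ is a hyperarc, in which the constant term refers to $Z$.

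## 5 Multi-Head Networks

**Theorem 2.** *For every multi-head HyTNU $\mathcal N$ one can construct a multi-head HyTN $\mathcal H_{\mathcal N}$ that is consistent if and only if $\mathcal N$ is DC. It has $2^kn$ timepoints, size $O(2^k(m+kn))$, and weights bounded by $W$. Dynamic controllability can be decided, and a strategy found, in time $O(4^k(m+kn)^2W)$, and in time $2^{O(k)}L^{O(1)}$ for binary weights.*

We describe the reduction first, and then prove it correct in two lemmas.

The timepoints of $\mathcal H_{\mathcal N}$ are the copies $X_S$, for $X\in V$ and $S\subseteq\{1,\dots,k\}$. The set $S$ stands for the *extreme situation* in which link $i$ lasts $l_i$ if $i\in S$, and $u_i$ otherwise. For each $S$ we impose:

- **(H1)** every hyperarc of $\mathcal N$, on the copies indexed by $S$;
- **(H2)** $(C_i)_S=(A_i)_S+l_i$ for $i\in S$, and $(C_i)_S=(A_i)_S+u_i$ for $i\notin S$;
- **(H3)** for $i\notin S$, the equation $(A_i)_{S\cup\{i\}}=(A_i)_S$ and, for every $X\ne A_i$,
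$$X_{S\cup\{i\}}\ge\min\{X_S,\ (A_i)_S+l_i\}.$$

**Lemma 3.** *If $\mathcal N$ has a viable dynamic strategy, even one defined only on the extreme situations, then $\mathcal H_{\mathcal N}$ is consistent.*

*Proof.* Give $X_S$ the time of $X$ in situation $S$. Then (H1) and (H2) hold. The first half of the proof of Lemma 1 involves only the two situations being compared, and it yields (H3). ∎

**Lemma 4.** *If $p$ is a feasible schedule of $\mathcal H_{\mathcal N}$, then*

$$\sigma_\omega(X)=\min_{S}\Big\{p(X_S)+\sum_{j\in S}(\omega_j-l_j)\Big\}\tag{1}$$

*is a viable dynamic strategy for $\mathcal N$.*

*Proof.* Write $e_S=\sum_{j\in S}(\omega_j-l_j)$. The solutions of a multi-head hyperarc are closed under translation and under pointwise minimum. So $\sigma_\omega$ is feasible by (H1).

Fix a link $i$, and define two schedules that do not depend on $\omega_i$:

$$s^-(X)=\min_{S\not\ni i}\{p(X_{S\cup\{i\}})+e_S\},\qquad s^+(X)=\min_{S\not\ni i}\{p(X_S)+e_S\}.$$

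With $e=\omega_i-l_i\ge0$, we have $\sigma_\omega=\min\{s^+,s^-+e\}$. By (H3), $s^-(A_i)$ and $s^+(A_i)$ have a common value $a$. Taking minima in (H2) and (H3) gives

$$s^-(C_i)=a+l_i,\qquad s^+(C_i)=a+u_i,\qquad s^-\ge s^+\wedge(a+l_i).$$

Hence $\sigma_\omega(A_i)=a$ and $\sigma_\omega(C_i)=\min\{a+u_i,a+\omega_i\}=a+\omega_i$. So $\sigma$ is a strategy.

Moreover, $s^-+e\ge s^+\wedge(a+\omega_i)$, so $\sigma_\omega$ agrees with $s^+$ before $a+\omega_i$. This holds for every value of $\omega_i$, with the same $s^+$ and $a$. By Lemma 1, $\sigma$ is dynamic. ∎

Theorem 2 follows from Lemmas 3 and 4 and Theorem 1. The two lemmas also give the following.

**Corollary 1.** *A multi-head HyTNU is DC if and only if it is DC when each duration is restricted to $\{l_i,u_i\}$. In that case it has a viable dynamic strategy in which every time is a nondecreasing concave function of the durations.*

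The exponential dependence on $k$ is necessary under ETH.

**Proposition 1.** *Under ETH, dynamic controllability of multi-head HyTNUs with unary weights cannot be decided in time $2^{o(k)}L^{O(1)}$.*

*Proof.* Let $\psi$ be a 3-CNF formula with $t$ variables. Create:

- timepoints $A_1=Z,A_2,\dots,A_{t+1}$, where $A_i$ has nominal time $3i-3$;
- for each of the two literals $\lambda$ of variable $i$, a link $(A_i,1,2,C_\lambda)$, where $C_\lambda$ has nominal time $3i-2$;
- for each clause $j$, a timepoint $G_j$ with nominal time $4t$.

Require $a_{i+1}\le c_\lambda$ for both literals of variable $i$, and $c_\lambda\le g_j$ when $\lambda$ occurs in clause $j$. Add the hyperarc $a_{t+1}\ge\min\{1,g_1,g_2,\dots\}$. Here $k=2t$. A short link has $c_\lambda=a_i$, and a long one has $c_\lambda=a_i+1$.

Suppose $\psi$ is satisfiable, and make exactly the links of the true literals long. Then $a_{t+1}\le\dots\le a_1=0$, and every $g_j$ is at least $a_{t+1}+1$. The hyperarc fails.

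Suppose $\psi$ is unsatisfiable. Let $a_{i+1}$ be the smaller of its two upper bounds, and let $g_j$ be the largest of its lower bounds. This strategy is dynamic. By Corollary 1 it suffices to check the extreme situations. If both links of some variable are long, then $a_{t+1}\ge1$. Otherwise all $a_i$ are 0, and some clause has no literal with a long link, so its $g_j$ is 0. In both cases the hyperarc holds. ∎

## 6 Multi-Tail Networks

### 6.1 The Reduction

**Theorem 3.** *Dynamic controllability of multi-tail HyTNUs with unary weights, parameterized by $k$, is XPS-hard under fpt-reductions. Under ETH it cannot be decided in time $f(k)L^{o(k)}$ for any computable $f$.*

We reduce from the following problem. We are given a finite set $J$ of items and a list of *rules* $(j,U)$, with $j\in J$ and $U\subseteq J$. They define a monotone map on subsets of $J$:

$$F(T)=\{j:\text{some rule }(j,U)\text{ has }U\subseteq T\}.$$

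Given also $T^*\subseteq J$, $j^*\in J$ and positive integers $N,r$ in unary, the question is whether $j^*\notin F^{N^r}(T^*)$. We build, in polynomial time, a network with $2r$ links that is DC exactly when the answer is yes.

The idea is as follows. While one task runs, the planner must announce $N$ checkpoints of the iteration. The environment challenges an announcement by ending the task right after it. The dispute then moves to a stretch of the iteration that is $N$ times shorter. A second task, which scans the announcements in reverse order, prevents the environment from mixing several challenges.

**Interfaces.** A *flag* is an executable timepoint whose offset is constrained to $[0,1]$. Let $P=N|J|$. For $h=r,\dots,0$, *interface $h$* consists of flags $O$, $E_j$ and $X_{0,j}$ for $j\in J$, all with nominal time $(r-h)(8P+3)$. A schedule determines two sets at this interface:

$$T=\{j:x_{0,j}<1\},\qquad Q=\{j:e_j<1\}.$$

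Call interface $h$ *false* if $o=1$ and $Q\cap F^{N^h}(T)\ne\emptyset$. Informally, $o=1$ is the planner's claim that no item of $Q$ is present after $N^h$ steps from $T$.

At interface $r$ we require $o=1$, $e_{j^*}=0$, and $x_{0,j}=0$ for $j\in T^*$. At interface 0 we require, for every rule $(j,U)$,

$$o\le\max\big(\{e_j\}\cup\{x_{0,a}:a\in U\}\big).\tag{R0}$$

**Stages.** For $h\ge1$, *stage $h$* joins interface $h$ to interface $h-1$, whose flags we mark with primes. Number the pairs $(v,j)\in\{1,\dots,N\}\times J$ as $p=1,\dots,P$, in order of nondecreasing $v$. We identify each pair with its number. Let $\beta$ be the nominal time of interface $h$, and put

$$\gamma=\beta+3P+2,\qquad \xi_p=\beta+3p,\qquad \eta_p=\gamma+4P+1-3p.$$

Thus $\xi_p$ increases with $p$, while $\eta_p$ decreases. The stage contains:

- a link $(O,1,3P,C)$, and flags $X_p$ with nominal times $\xi_p-1$;
- an executable timepoint $B$ with nominal time $\gamma$ and offset constrained to $[0,P]$;
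- a link $(B,1,4P,D)$, and flags $Y_p$ with nominal times $\eta_p-1$;
- flags $G_p$ with nominal time $\gamma+5P+1$, which is that of interface $h-1$.

Write $c_p=C-\xi_p$, $d_p=D-\eta_p$ and $d=D-\gamma-4P$. Then $c_P\le o$ and $d\le b$, with equality when the corresponding link has maximum duration. For all $p=(v,j)$ and $a\in J$ we impose:

$$
\begin{aligned}
c_P&\le\max\{x_{N,a},\,e_a\}, &&\text{(R1)}\\
x_p&\le\max\{0,\,b-p+1\}, &&\text{(R2)}\\
d-p+1&\le\max\{y_p,\,c_p\}, &&\text{(R3)}\\
y_p&\le o', &&\text{(R4)}\\
g_p&\le\max\{0,\,c_p,\,d_p\}, &&\text{(R5)}\\
e'_j\le g_p,\qquad x'_{0,a}&\le\max\{g_p,\,x_{v-1,a}\}. &&\text{(R6)}
\end{aligned}
$$

All constraints are multi-tail hyperarcs, and all weights are $O(rP)$.

**Lemma 5.** *If $j^*\in F^{N^r}(T^*)$, the network is not DC.*

*Proof.* Suppose there is a viable dynamic strategy. For $h=r,\dots,0$ we find a situation in which interface $h$ is false and all links of stages $h,\dots,1$ have maximum duration. For $h=0$ this contradicts (R0).

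For $h=r$, give every link its maximum duration. Interface $r$ is false by monotonicity of $F$. From now on we only shorten links, which by Lemma 1 never moves $Z$.

Take such a situation for some $h\ge1$. Put $\Phi=F^{N^{h-1}}$ and $T_v=\{a:x_{v,a}<1\}$ for $0\le v\le N$. Choose $a\in Q\cap\Phi^N(T_0)$. Since $c_P=o=1$ and $e_a<1$, (R1) gives $a\notin T_N$.

By monotonicity, $\Phi(T_{v-1})\subseteq T_v$ cannot then hold for every $v$. So there is a pair $p=(v,j)$ with

$$j\in\Phi(T_{v-1})\qquad\text{and}\qquad x_p=1.$$

Shorten the first link to $3p-1$, so that $C=\xi_p$. By Lemma 1 the schedule is unchanged before $\xi_p$. In particular, $T_{v-1}$ is unchanged. Also $X_p$ is still not executed before $\xi_p$, and since it is a flag, $x_p=1$ still holds.

Now (R2) gives $b\ge p$. The second link still has maximum duration, so $d=b$. Since $c_p=0$, (R3) gives $y_p=1$.

Next shorten the second link so that $D=\eta_p$. This is possible because $1\le\eta_p-\gamma-b<4P$. The schedule is unchanged before $\eta_p$. So $c_p=0$ and $T_{v-1}$ are preserved, and $y_p=1$ still holds.

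By (R4), $o'=1$. By (R5), $g_p=0$. By (R6), $j\in Q'$ and $T_{v-1}\subseteq T'$. Hence $j\in Q'\cap\Phi(T')$, and interface $h-1$ is false. ∎

**Lemma 6.** *If $j^*\notin F^{N^r}(T^*)$, the network is DC.*

*Proof.* We fix the offset of each executable timepoint at its nominal time, using only strictly earlier observations. Such a strategy is dynamic. Every flag will have offset 0 or 1, and no interface will be false. At interface 0 this implies (R0).

At interface $r$ take $T=T^*$ and $Q=\{j^*\}$. Suppose interface $h\ge1$ is not false, and put $\Phi=F^{N^{h-1}}$. Play stage $h$ as follows.

1. For $p=(v,j)$, set $x_p=1$ if and only if $o=1$, $j\notin\Phi^v(T)$, and $C$ has not occurred before $\xi_p-1$.
2. Let $b$ be the largest $p$ with $x_p=1$, or 0 if there is none.
3. Set $y_p=1$ if and only if $p=b$ and $D$ has not occurred before $\eta_p-1$.
4. Set $o'=\max_p y_p$. Set $g_p=1$ if and only if $o'=1$ and $p\ne b$.
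5. Make each $e'_j$ and $x'_{0,a}$ as large as (R6) allows.

Constraints (R2), (R4) and (R6) hold by construction.

Constraint (R1) is trivial if $c_P\le0$ or $e_a=1$. Otherwise $o=1$, $C>\xi_P$ and $a\in Q$. As the interface is not false, $a\notin\Phi^N(T)$. So $x_{N,a}=1\ge c_P$.

For $1\le p<b$, the equation $x_b=1$ implies $C\ge\xi_b-1$, and therefore

$$c_p\ge3(b-p)-1\ge b-p+1.\tag{2}$$

Since $d\le b$, this proves (R3) for $p<b$. For $p>b$ the left side of (R3) is at most 0. For $p=b$ it is at most 1, and if $y_b=0$ then $D<\eta_b-1$, which makes it negative.

Constraint (R5) needs checking only when $o'=1$ and $p\ne b$. For $p<b$ it follows from (2). For $p>b$, the equation $y_b=1$ gives $d_p\ge3(p-b)-1\ge1$.

It remains to show that interface $h-1$ is not false. This is clear if $o'=0$. Otherwise let $b=(v,j)$. Only $g_b$ is 0, so $Q'=\{j\}$ and $x'_{0,a}=x_{v-1,a}$ for all $a$. Since $x_b=1$, we have $o=1$ and $C\ge\xi_b-1$. Step 1 then gives $T'=\Phi^{v-1}(T)$ and $j\notin\Phi^v(T)=\Phi(T')$. ∎

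*Proof of Theorem 3.* A problem in XPS is decided by a one-tape Turing machine within $(L+2)^{f(\kappa)}$ steps and $f(\kappa)L^{O(1)}$ cells, for some computable $f$. We may assume that it halts on a blank first cell, and that halting configurations repeat forever.

Let the items be the pairs (cell, content), where a content is a symbol, possibly accompanied by the state of the head. The next content of a cell depends only on that cell and its neighbors. Write one rule for each case. Then $F$ maps each configuration to its successor.

Let $T^*$ be the initial configuration, and let $j^*$ describe the first cell after rejection. Take $N=L+2$ and $r=f(\kappa)$. By Lemmas 5 and 6, the network is DC if and only if the machine accepts. This is an fpt-reduction with $k=2f(\kappa)$.

For $\kappa$-Clique, exhaustive search allows $f(\kappa)=O(\kappa)$. This gives the ETH bound. ∎

**Remark 1.** Theorem 3 also holds if the planner may react only strictly after an observation. The first half of Lemma 1 is unaffected, and the strategy of Lemma 6 obeys this restriction.

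### 6.2 The Algorithm

**Theorem 4.** *Dynamic controllability of a multi-tail HyTNU with $k\ge1$ links can be decided in time $m(nW)^{O(k)}$ and polynomial space. Hence, with unary weights, the problem is XPS-complete.*

We first describe the environment by the times at which links end, instead of by their durations. In this form there is a latest solution, and its uniqueness will let us discretize time.

A *record* is a sequence $\rho=(i_1,\tau_1)\cdots(i_q,\tau_q)$ with distinct links and $0\le\tau_1\le\dots\le\tau_q\le H$. Its *children* are the records $\rho(i,\tau)$ with one more entry. Put $\theta_i=\tau$ if $(i,\tau)$ occurs in $\rho$, and $\theta_i=+\infty$ otherwise. A schedule $s:V\to[0,H]$ *fits* $\rho$ if it is feasible and, for every $i$,

$$s(C_i)=\min\big\{\max\{\theta_i,\ s(A_i)+l_i\},\ s(A_i)+u_i\big\}.\tag{3}$$

A *plan tree* assigns to every record $\rho$ a schedule $s_\rho$ that fits it, in such a way that $s_\rho$ and $s_{\rho(i,\tau)}$ always agree before $\tau$.

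**Lemma 7.** *A HyTNU is DC if and only if it has a plan tree.*

*Proof.* Let $\sigma$ be as in Lemma 2. We attach a situation to each record $\rho$, and let $s_\rho$ be its schedule under $\sigma$. The empty record gets the maximum durations. For a child $\rho(i,\tau)$, replace the duration $u_i$ by the point of $[l_i,u_i]$ nearest to $\tau-s_\rho(A_i)$.

If the duration changes, the shortened link ends no earlier than $\tau$. By Lemma 1 the two schedules agree before $\tau$ and $A_i$ does not move, so (3) holds for $i$.

Consider a link listed earlier in the record. If it starts before $\tau$, it does not move. Otherwise it starts no earlier than $\tau$ in both schedules, and (3) prescribes its minimum duration in both. Unlisted links keep their maximum duration. So we have a plan tree.

Conversely, take a plan tree and a situation $\omega$. Start from the empty record. Repeatedly choose the unlisted link $i$ that minimizes $\tau=s_\rho(A_i)+\omega_i$, breaking ties by index, and append $(i,\tau)$. Here $\tau\le s_\rho(C_i)\le H$. Consecutive schedules agree before $\tau$, so the appended times are nondecreasing and $A_i$ never moves again.

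Let $\sigma_\omega$ be the last schedule. It is feasible, and by (3) it has the durations $\omega$.

Suppose $\omega$ is obtained from $\omega'$ by shortening link $i$. The two runs coincide until the run for $\omega$ appends $(i,\tau)$ to some record $\rho$, where $\tau=\sigma_\omega(C_i)$. From then on, both runs append only times at least $\tau$. Both final schedules therefore agree with $s_\rho$ before $\tau$, and Lemma 1 applies. ∎

Define the *grid* of a record as $\Lambda_\rho=(\mathbb Z+\{0,\tau_1,\dots,\tau_q\})\cap[0,H]$. A record is *canonical* if each of its times lies in the grid of the preceding prefix, or is the midpoint of two consecutive points of that grid.

**Lemma 8.** *A multi-tail HyTNU has a plan tree if and only if it has one defined only on canonical records, in which every $s_\rho$ takes its values in $\Lambda_\rho$.*

*Proof.* Consider the group of increasing bijections $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$ and $\varphi(t+1)=\varphi(t)+1$. These maps commute with minima, maxima and integer shifts. So, acting on both records and schedules, they send plan trees to plan trees. The maps that fix $\rho$ fix $\Lambda_\rho$ pointwise. They act transitively on each open gap of $\Lambda_\rho$, as piecewise linear maps show.

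Suppose a plan tree exists. Multi-tail hyperarcs, equation (3), and agreement before a fixed time are all preserved by pointwise suprema. Hence the supremum of all plan trees is a plan tree. Being the greatest one, it is invariant under the group, so $s_{\varphi\rho}=\varphi\circ s_\rho$. Every value of $s_\rho$ is thus fixed by all maps that fix $\rho$, and so lies in $\Lambda_\rho$.

Conversely, induction on the length shows that every record has the form $\varphi\hat\rho$ for a unique canonical $\hat\rho$. The restriction of $\varphi$ to $\Lambda_{\hat\rho}$ is determined, so $s_{\varphi\hat\rho}=\varphi\circ s_{\hat\rho}$ is well defined. A map $\varphi$ that serves for a child also serves for its parent. Hence all the conditions of a plan tree carry over. ∎

*Proof of Theorem 4.* For a canonical record $\rho$, define $\mathrm{Sol}(\rho)$ recursively. It consists of the schedules $s:V\to\Lambda_\rho$ that fit $\rho$ and that, for every canonical child $\rho(i,\tau)$, agree before $\tau$ with some member of $\mathrm{Sol}(\rho(i,\tau))$. By Lemmas 7 and 8, the network is DC if and only if this set is nonempty for the empty record.

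Given $\bar s:V\to\Lambda_\rho$, the following procedure returns the greatest member of $\mathrm{Sol}(\rho)$ below $\bar s$, and fails if there is none. We call it on the empty record with $\bar s\equiv H$.

```
Latest(ρ, s̄):
  s ← s̄
  loop
    if s violates a hyperarc then select its head X
    else if s violates (3) for a link i then
      select X = C_i if s(C_i) is too large, and X = A_i otherwise
    else for each canonical child ρ(i,τ) do
      for all Y: b(Y) ← s(Y) if s(Y) < τ, and H otherwise
      s' ← Latest(ρ(i,τ), b); fail if this call fails
      if s'(X) < min{s(X), τ} for some X then select such an X
    if nothing was selected in this round then return s
    if s(X) = 0 then fail
    lower s(X) to the preceding point of Λ_ρ
```

We argue by induction from the longest records. The invariant is that every $z\in\mathrm{Sol}(\rho)$ with $z\le\bar s$ satisfies $z\le s$. To maintain it, we show $z(X)<s(X)$ for the selected $X$.

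In the first two cases, $z(X)=s(X)$ would make $z$ violate the same constraint, by monotonicity.

In the third case, let $z'\in\mathrm{Sol}(\rho(i,\tau))$ agree with $z$ before $\tau$. Then $z'\le b$, so the recursive call succeeds and $z'\le s'$. Since $s'(X)<\tau$, we get $z(X)=z'(X)\le s'(X)<s(X)$.

Thus failures are correct, and a returned schedule dominates every such $z$. A returned $s$ also belongs to $\mathrm{Sol}(\rho)$. Indeed, for each child, $s'\le b$ gives $s'\wedge\tau\le s\wedge\tau$, and the absence of a selection gives the reverse inequality.

Each grid has at most $M=(k+1)H+1$ points. A call has at most $nM+1$ rounds, and a round makes at most $2kM$ recursive calls. There are $k+1$ levels of recursion. Each level stores a record and three schedules, whose entries are multiples of $2^{-k}$ in $[0,H]$. Since $k\le n$, the bounds follow. ∎

**Corollary 2.** *With parameter $k$, there is no fpt-reduction from multi-tail to multi-head dynamic controllability unless FPT = XPS. That equality would imply FPT = AW[P].*

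## 7 Beyond Hyperarcs

A *temporal relation* is a subset of some $\mathbb R^a$ defined by a finite disjunction of conjunctions of inequalities $x_i-x_j\le c$, with integer $c$. It is *min-closed* if it is closed under coordinatewise minimum, and *max-closed* if it is closed under coordinatewise maximum.

Fix a finite set $\Gamma$ of temporal relations. A *$\Gamma$-network* is an STNU with additional constraints, each applying a relation of $\Gamma$ to distinct timepoints. Its weights and duration bounds may be rational. Their numerators and their common denominator are written in unary.

**Theorem 5.** *Dynamic controllability of $\Gamma$-networks, parameterized by $k$, is*

1. *decidable in time $2^{O(k)}L^{O(1)}$, if every relation of $\Gamma$ is min-closed;*
2. *XPS-complete, if every relation is max-closed but some relation is not min-closed;*
3. *NP-hard for $k=0$, in all other cases.*

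The lower bounds hold because any failure of min-closure can simulate a multi-tail hyperarc over a bounded range.

**Lemma 9.** *Let $R$ be a temporal relation that is not min-closed. For each integer $t\ge1$ one can construct, in time polynomial in $t$, a system of arcs and $R$-constraints on $x,y,z$ and auxiliary variables such that:*

- *every solution satisfies $x\le\max\{y,z\}$;*
- *every triple with $x\le\max\{y,z\}$ and $|y-z|\le t$ extends to a solution whose auxiliary values are at least $\max\{y,z\}-t-O(1)$.*

*The weights have a common denominator depending only on $R$, and the $R$-constraints involve only auxiliary variables.*

*Proof.* Choose $a,b\in R$ with $c=\min\{a,b\}\notin R$. These conditions are a Boolean combination of rational linear inequalities, so $a$ and $b$ can be taken rational. Let $I=\{i:a_i>b_i\}$. Both $I$ and its complement are nonempty.

Let $K$ be the set of pairs $(y,z)$ for which some $w\in R$ satisfies

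$$w\ge c,\qquad w_i\le c_i+y\ \ (i\in I),\qquad w_i\le c_i+z\ \ (i\notin I).$$

Each conjunction defining $R$ has either no solution above $c$, or a least one, which is rational. So $K$ is a finite union of upward quadrants with nonnegative rational corners.

The tuples $a$ and $b$ show that $K$ meets both axes, while $(0,0)\notin K$. Hence $K$ has at least two minimal corners. Take consecutive ones, $(y_1,z_1)$ and $(y_2,z_2)$, with $y_1<y_2$ and $z_1>z_2$. Every point of $K$ has $y\ge y_2$ or $z\ge z_1$.

Let $q$ be a common denominator of $c$ and the corners, and put $\varepsilon=1/q$. Denote by $G(x;y,z)$ the condition

$$(y-x+y_2,\ z-x+z_1)\in K.$$

As $R$ is invariant under translation, $G$ can be expressed by arcs and one $R$-constraint on fresh variables. It implies $x\le\max\{y,z\}$. The converse holds when $y,z\ge x-\varepsilon$.

To extend the range, introduce variables $v_\alpha$ for the integers $|\alpha|\le tq$. Impose $x\le v_0$, $v_{tq}\le z$, $v_{-tq}\le y$ and $G(v_0;v_1,v_{-1})$. For $0<\alpha<tq$, also impose

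$$G(v_\alpha;\,v_{\alpha+1},\,v_{\alpha-1}-\varepsilon),\qquad G(v_{-\alpha};\,v_{-\alpha-1},\,v_{-\alpha+1}-\varepsilon).$$

In any solution, choose a largest $v_\alpha$, with $|\alpha|$ as large as possible. If $|\alpha|<tq$, both other arguments of its $G$-constraint are smaller than $v_\alpha$, which is impossible. So $|\alpha|=tq$, and $x\le v_0\le v_\alpha\le\max\{y,z\}$.

Conversely, given a triple as in the statement, put $v_\alpha=\max\{y-\alpha\varepsilon,z\}$ and $v_{-\alpha}=\max\{y,z-\alpha\varepsilon\}$ for $\alpha\ge0$. The boundary arcs hold because $|y-z|\le t$. In each $G$-constraint the first argument is the maximum of the other two, and exceeds neither by more than $\varepsilon$. So all constraints can be satisfied, with the stated bound on the auxiliary values. ∎

*Proof of Theorem 5.* For the upper bounds, scale time so that all constants are integers of polynomial magnitude.

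(1) Lemmas 3 and 4 use only that the constraints are closed under translation and minimum. So it suffices to solve (H1)–(H3), a system of min-closed constraints of bounded arity on $2^kn$ variables. Fixing a satisfied conjunction in each constraint gives an STN. Hence a solvable system has a solution in $\{0,\dots,2^knW\}$. Over a finite ordered domain, such systems are solved by arc consistency in polynomial time [14].

(2) A max-closed temporal relation is topologically closed, so it is preserved by bounded suprema. It is also preserved by the time changes of Lemmas 2 and 8. Thus Section 6.2 applies, once we say which variable to select when $s$ violates a relation.

Some variable $X$ of that constraint has $z(X)<s(X)$ in every satisfying grid tuple $z\le s$. Otherwise, taking the maximum of one counterexample per variable would show that $s$ satisfies the constraint. We find $X$ by exhaustive search, since the arity is bounded.

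For hardness, take a network from Section 6.1. Its timepoints lie in a window of polynomial length. Split each hyperarc into hyperarcs with two tails, using auxiliary variables for the partial maxima, and replace these using Lemma 9. Shift all auxiliary variables by a common constant, large enough that the values supplied by the lemma fall after the window.

A viable dynamic strategy for the new network restricts to one for the old. Conversely, one for the old network extends to the new, because the auxiliary timepoints are executed when all durations are known.

(3) Some relation is not min-closed, and some relation is not max-closed. Lemma 9 and its mirror image simulate both kinds of hyperarc over any polynomial range. The claim follows from Theorem 1(3). ∎

## 8 Related Work

Dynamic controllability was introduced by Vidal and Fargier [18], and it is decidable in cubic time for STNUs [15]. Vidal and Fargier also observed that extreme durations suffice for the *weak* controllability of STNUs. That argument uses convexity, which HyTNs lack [9].

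For general disjunctive networks, Cimatti et al. [7] gave a decision procedure based on timed games, and Bhargava and Williams [2] proved PSPACE-completeness. Their reduction uses disjunctive durations, and constraints such as $x-y\in\{-1,1\}$ that are neither min-closed nor max-closed. We know of no earlier classification in terms of the number of contingent links, nor of an earlier complexity separation between the two kinds of hyperarc.

The closest work to Section 5 is that of Comin and Rizzi [10] on conditional HyTNs. The idea of copying a network once per scenario, and expressing causality by multi-head hyperarcs, is theirs. Their scenarios are Boolean and hence finite in number. Contingent links give a continuum of situations, and formula (1) is the additional ingredient. An analogue of Lemma 1 for conditional networks appears in [5].

The checkpoint recursion of Section 6.1 descends from Savitch [17]. What is particular to this setting is its realization with two links per level and multi-tail constraints alone. The grids of Section 6.2 adapt the clock regions of Alur and Dill [1]. The combination of XP time and FPT space is discussed by Bodlaender et al. [4].

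Max-closed constraints were identified as tractable by Jeavons and Cooper [14], and studied over the rationals by Bodirsky and Mamino [3]. For satisfiability, min-closure and max-closure are mirror images. Theorem 5 shows how they differ for controllability.

## 9 Conclusions and Future Work

When durations are uncertain, the choice between multi-head and multi-tail hyperarcs is no longer a convention. With instantaneous reaction, the reduction of [9] to Mean Payoff Games extends to multi-head networks at the price of $2^k$ copies. For multi-tail networks, the kind needed for AND joins, the problem is XPS-complete with unary weights. Unless FPT = XPS, the min-closed languages are exactly the fixed-parameter tractable ones among those of Section 7.

Three questions remain open here. The first is whether the multi-tail problem is polynomial for fixed $k$ when the weights are binary. The second is whether the multi-head problem can be solved in FPT time and polynomial space simultaneously. The third is whether Theorem 2 extends to planners with a positive reaction time.
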